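\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\e}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\clip}{clip}

\title{Agnostically Learning Halfspaces under Arbitrary\\ Real Distributions in Subexponential Time}
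\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a subexponential-time algorithm for agnostically learning halfspaces under an arbitrary distribution on $\R^M$. For all constants $\e,\gamma>0$, it uses $2^{O(M^{2/3+\gamma})}$ samples and operations on real numbers, and returns a hypothesis with misclassification error at most $\OPT+\e$. The labels are arbitrary, and the bound involves no margin, norm or bit complexity of the examples. To our knowledge, no $2^{o(M)}$ bound was known in this generality, even for Massart noise. Thus the known superpolynomial lower bounds for noisy halfspaces have no exponential analogue at constant accuracy. The same guarantee holds for Boolean functions of any constant number of halfspaces.

The proof also shows that a real matrix whose signs agree with an $N\times N$ Hadamard matrix on $51\%$ of the entries has rank at least $(\log N)^{3/2-o(1)}$.
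\end{abstract}

\tableofcontents

\section{Introduction}

A halfspace is a function $f(x)=\sign(\ip{w,x}-\theta)$ on $\R^M$, where $\sign(0)=1$. Suppose we are given independent samples $(x,y)$ from an unknown distribution on $\R^M\times\{-1,1\}$. We want a hypothesis $h$ whose \emph{misclassification error}
\[
\err(h)=\P[h(x)\neq y]
\]
is close to $\OPT$, the infimum of the errors of all halfspaces. If $\OPT=0$, linear programming does this in polynomial time. In general one can try all halfspaces on a sample of size $O(M/\e^2)$, which achieves error $\OPT+\e$ in time $2^{O(M)}$ for constant $\e$. This paper shows that exponential time is unnecessary, for every distribution of examples and labels.

\paragraph{Noise Models and Known Lower Bounds.}
In the \emph{agnostic model} \cite{KSS94} the labels are arbitrary. In the \emph{Massart model} they come from a halfspace, and the label of $x$ is flipped with an unknown probability $\eta(x)\le\eta$. Under Massart noise, error $\eta+\e$ can be reached in polynomial time \cite{DGT19}. The dependence of that algorithm on the bit complexity of the examples was later removed using Forster transforms \cite{DKT21,DTK23}.

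However, $\eta$ may be much larger than $\OPT$. Sharpening \cite{DK20}, Nasser and Tiegel \cite{NT22} proved that Statistical Query (SQ) algorithms need superpolynomial resources to beat $\eta$, even when $\OPT$ tends to zero. Related bounds hold for all algorithms under complexity assumptions \cite{D16,DKMR22,T23}. At constant accuracy, all these lower bounds are at most quasi-polynomial. That of \cite{NT22} is $M^{\Omega(\log M/(\log\log M)^3)}$. They leave open whether any algorithm does substantially better than exhaustive search.

\paragraph{Known Algorithms.}
Following Kearns and Li \cite{KL93}, one can search for a small sample without noisy labels. This is exponential once $\OPT$ is a positive constant. Polynomial regression \cite{KKMS08} achieves $\OPT+\e$ quickly, but only for special marginals. Two subexponential results appeared recently. Alman, Patel and Servedio \cite{APS26} learn functions of a constant number of halfspaces on $\R^M$ in time $2^{\tO(\sqrt M)}$ when there is no noise. Esfandiari and Hajiaghayi \cite{EH26} allow arbitrary labels and obtain time $2^{O(M/\log\log M)}$ when the examples lie on the Boolean cube. Neither result covers noisy labels on $\R^M$.

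\subsection{Results}

Our main theorem is the following. Theorem~\ref{thm:full} is the precise version.

\begin{theorem}[Informal version]\label{thm:main}
For all constants $\e,\gamma>0$, halfspaces can be learned to error $\OPT+\e$ under every distribution on $\R^M\times\{-1,1\}$ in time $2^{O(M^{2/3+\gamma})}$.
\end{theorem}

We comment on the statement.
\begin{itemize}
\item It covers Massart noise for every $\eta\le1/2$, as well as Tsybakov noise. The barrier at error $\eta$ from \cite{NT22} can therefore be passed in subexponential time.
\item The marginal may be continuous, and $\ip{w,x}$ may range over arbitrarily many orders of magnitude. The number of samples and operations depends only on $M$, $\e$ and $\gamma$. Most of the proof is devoted to this point.
\item The bound also holds for Boolean functions of $O(1)$ halfspaces, such as the intersection of two. This is an agnostic counterpart of \cite{APS26}, with a larger exponent.
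\item The learner is improper. It inspects individual examples, so it is not an SQ algorithm. We do not estimate the dependence on $\e$, and we do not claim that the exponent $2/3$ is optimal.
\end{itemize}

The algorithm rests on a structural fact (Theorem~\ref{thm:features}): on any finite subset of $\R^M$, halfspaces are well approximated by a random linear space of functions of subexponential dimension. Since this holds for points of unbounded precision, it applies to sign-rank.

\begin{corollary}\label{cor:had}
Fix $\e>0$. If the signs of a real matrix agree with an $N\times N$ Hadamard matrix on a $1/2+\e$ fraction of the entries, then its rank is at least $(\log N)^{3/2-o(1)}$.
\end{corollary}

We know of no earlier bound beyond $\Omega(\log N)$, even for $99\%$ agreement. For the Walsh--Hadamard matrix, rank $2^{\tO(\sqrt{\log N})}$ suffices \cite{AW17}. See \cite{A26,BHKR26} for recent work on its rigidity and approximate sign-rank.

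\section{Techniques}

We study a communication game. Alice holds a random point $x$ from a public list, and Bob holds a vector $w$. They talk until $\sign\ip{x,w}$ is close to a polynomial of degree about $\sqrt M$ under the conditional law of $x$. Suppose they exchange $C$ units of information on average. Then a learner who does not know $w$ can sample $e^{O(C)}$ transcripts, guessing Bob's messages, and run $L_1$ regression on the resulting features. So it suffices to design a round of conversation whose expected cost is about $M^{2/3}$ times the probability that it ends the game.

Each round starts with a Forster transform, which makes $x$ isotropic with $\norm x=O(\sqrt M)$. If $\ip{x,w}$ were anti-concentrated at the scale $\norm w$, the game would be over. There are two obstacles. First, $\ip{x,w}$ may have a large atom near zero. Second, its values may be spread over many scales, with only a $1/M$ fraction of the points at the largest one. Handling one scale at a time would then cost $\Omega(M)$.

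For the first obstacle, Alice reveals $x$ with Gaussian noise at signal-to-noise ratio about $M^{-1/3}$. An atom forces some high cumulant of $\ip{x,w}$ to be large. If Alice's next message is likely to change this cumulant, a bounded potential decreases. Otherwise $w$ correlates with the expected cumulant tensor of the next conditional law. That tensor is public and has small Frobenius norm, so Bob can cheaply describe a part of $w$. This gives Proposition~\ref{prop:single}.

For the second obstacle, let $E$ consist of the points with the largest values of $|\ip{x,w}|$. We enlarge $E$ until a noisy copy of $x$ first helps to detect it, relative to the cost of that copy. Because $E$ is minimal, it carries a noticeable share of the variance in only about $M^{2/3}$ directions, and Bob can describe them (Proposition~\ref{prop:quiet}). The key step is that about $M^{2/3}$ points outside $E$ then take care of all scales inside $E$ at once (Proposition~\ref{prop:multi}). Any linear function that nearly vanishes on these points, and is supported on a set carrying little variance in the remaining directions, nearly vanishes outside $E$. So the points where $|\ip{x,w}|$ is very large can be found one after another, with no further help from Bob.

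\subsection{Comparison with Earlier Work}

The use of Forster transforms \cite{F02} follows \cite{DKT21,DTK23,APS26}. The algorithm of \cite{APS26} also guesses a Gaussian vector correlated with $w$. It finds one small region where the halfspace is nearly constant, and then applies boosting. Adversarial noise can occupy such a region, so we must treat almost all of the distribution.

Conditioning on noisy copies is stochastic localization \cite{E20,EM22}, which was used in \cite{JLV20} to study Gaussian approximation of inner products of log-concave vectors. Random contraction is a standard tool in tensor decomposition \cite{BKS15}. Section~\ref{sec:multi} uses Maurey's empirical method, in the spirit of \cite{RV08}, and alternating minimization, in the spirit of \cite{BJK15}. Sampling the transcripts of a protocol with low information cost is familiar from communication complexity \cite{KLLRX15}.

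\section{Preliminaries}

We fix constants $\e\in(0,1/10)$ and $\alpha\in(0,1/100)$, and assume that $M$ is large. Implicit constants may depend on $\e$ and $\alpha$, except that the constant in an exponent $O(\alpha)$ is absolute. The notation $\tO$ hides powers of $\log M$. A probability is \emph{negligible} if it is $\tO(M^{-10})$. Throughout,
\[
\zeta=M^{-\alpha},\qquad T=M^{2/3+\alpha},\qquad \lambda=1/100 .
\]
We count operations on real numbers: arithmetic, comparisons, square roots, exponentials, and uniform or Gaussian sampling. Spectral decompositions are charged polynomial time.

A finitely supported distribution on $\R^n$, with $n\le M$, is \emph{bounded} if $\norm x^2\le4M$ on its support. It is \emph{balanced} if also $\E xx^\top=I$. Several atoms may sit at the same point. For a set $E$ of atoms, put $\Lambda(E)=\E[\mathbf 1_E\,xx^\top]$.

An \emph{observation of strength $s$} is $y=\sqrt s\,x+g$ with $g\sim N(0,I)$. For a bounded distribution, its mutual information with $x$ is at most $2sM$. Independent observations are statistically equivalent to a single one whose strength is the sum of theirs.

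\begin{fact}[\cite{DTK23}; see {\cite[Theorem 8]{APS26}}]\label{fact:forster}
Given a multiset $S\subseteq\R^M\setminus\{0\}$, one can find, in expected time $\poly(|S|,M)$, a nonzero subspace $V$ and an invertible linear map $A$ on $V$ with the following properties. We have $|S\cap V|\ge|S|\dim V/M$. The unit vectors $Ax/\norm{Ax}$, for $x\in S\cap V$, have second moment matrix at least $I_V/(2\dim V)$.
\end{fact}

\begin{lemma}\label{lem:pieces}
Given a distribution $\rho$ on $N$ nonzero vectors of $\R^M$, one can find in expected polynomial time at most $M$ disjoint pieces of its support, of total mass at least $1/3$. Each piece comes with a map $x\mapsto c(x)Ax$ that makes its conditional distribution balanced. Here $c(x)>0$, and $A$ is linear and injective on the span of the piece.
\end{lemma}
\begin{proof}
Take $\lfloor4N\rho(x)\rfloor$ copies of each $x$. There are at least $3N$ copies in total, and a point that occurs has between $2N\rho(x)$ and $4N\rho(x)$ of them. Apply Fact~\ref{fact:forster} up to $M$ times, each time removing the points in $V$ as a new piece. At least half of the copies are removed, so the pieces have mass at least $3/8$. On a piece, the conditional distribution is at least half the uniform distribution on its copies. The unit vectors therefore have second moment matrix at least $I/(4M)$. Multiply them by its inverse square root.
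\end{proof}

Write $\kappa_j$ for the $j$-th cumulant, and let $j_0=\lceil11/\alpha\rceil$. The next lemma is proved in Appendix~\ref{app:cum}. It fixes two more constants, $J$ and $\delta$.

\begin{lemma}\label{lem:marc}
There are an even $J\ge j_0$ and $\delta\in(0,1)$ with the following property. If $\E X=0$, $\E X^J=1$ and $|\kappa_j(X)|\le\delta$ for $j_0\le j\le J$, then $\P[|X-a|\le\delta]\le\e$ for all $a\in\R$.
\end{lemma}

A real random variable $Y$ is \emph{narrow} if $\E(Y-\E Y)^J\le\zeta^J$. It is \emph{spread} if $\P[|Y-a|\le\delta\zeta]\le\e$ for all $a$. It is \emph{regular} if it is narrow or spread. For narrow $Y$, Markov's inequality gives
\begin{equation}\label{eq:narrow}
\P[|Y-\E Y|\ge1/4]\le(4\zeta)^J=O(M^{-11}).
\end{equation}

\section{Learning Result}

The full version of Theorem~\ref{thm:main} is as follows.

\begin{theorem}\label{thm:full}
Fix $\e,\gamma>0$ and an integer $k\ge1$. Let $\OPT_k$ be the infimum of the errors of all Boolean functions of $k$ halfspaces. There is an algorithm that, for every distribution on $\R^M\times\{-1,1\}$, outputs with probability at least $0.99$ a hypothesis $h$ with $\err(h)\le\OPT_k+\e$. The sample size, the running time and the time to evaluate $h$ are $2^{O(M^{2/3+\gamma})}$.
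\end{theorem}

We derive it, together with Corollary~\ref{cor:had}, from a statement without labels.

\begin{theorem}\label{thm:features}
Fix $\e,\gamma>0$. There is a randomized algorithm that, given $x_1,\dots,x_N\in\R^M$, outputs a subspace $\Phi\subseteq\R^N$ of dimension at most $R=2^{O(M^{2/3+\gamma})}$ in expected time $\poly(N)R$. For every halfspace $f$ there is a random vector $F\in\Phi$, depending on the coins of the algorithm, such that
\[
\frac1N\sum_{i=1}^N\E|F_i-f(x_i)|\le\e
\qquad\text{and}\qquad \E F_i^2\le2\ \text{ for all }i .
\]
\end{theorem}

By appending a coordinate equal to $1$ and perturbing the threshold, we may assume that the points are nonzero and that $f(x)=\sign\ip{x,w}$ with $\ip{x_i,w}\ne0$ for all $i$.

\begin{definition}[Protocol]
Alice holds a uniformly random entry $x$ of the list $x_1,\dots,x_N$, and Bob holds $w$. An object is \emph{public} if it is determined by the list and the transcript. The \emph{posterior} is the law of $x$ given the transcript. There are three kinds of moves, and the kind of the next move is public.
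\begin{enumerate}
\item A sample from a public distribution is added to the transcript, at no cost.
\item Bob sends an element of a public finite set $\Sigma$, as a function of $w$ and the transcript. This costs $\log|\Sigma|$.
\item Alice applies a public randomized map to $x$ and sends the result. This costs its mutual information with $x$ under the current posterior.
\end{enumerate}
At the end, Bob picks a function $p$ with values in $[-1,1]$ from a public linear space of functions on the list. He does not send it. The \emph{error} is $\E|p(x)-\sign\ip{x,w}|$.

The protocol is \emph{efficient} if two conditions hold for every sequence of messages by Bob. All public objects can be computed in expected time $\poly(N)\exp(M^{2/3+O(\alpha)})$, and the final space has dimension at most $\exp(M^{2/3+O(\alpha)})$.
\end{definition}

Only Alice's moves change the posterior, so the posterior is public.

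\begin{proposition}\label{prop:protocol}
There is an efficient protocol that, for every $w$, has error $O(\e)$ and expected cost $M^{2/3+O(\alpha)}$.
\end{proposition}

Appendix~\ref{app:learn} deduces both theorems and the corollary from this proposition. Its proof has three ingredients. We say that Bob can \emph{name} an object if he can make it public efficiently, at cost $M^{2/3+O(\alpha)}$ and with negligible failure probability, without any move by Alice. Naming $\tO(1)$ objects in succession has the same guarantees.

\begin{proposition}[A single scale]\label{prop:single}
Let a bounded distribution $\mu$ and a number $r\in[1/M,13]$ be public. For each vector $v$, let $b_v$ be a public, efficiently computable function on the support of $\mu$. If Bob holds $u$ with $\norm u\le r$, he can name a vector $\bar u$ with $\norm{u-\bar u}\le r$ and the following property.

Draw $x\sim\mu$, reveal $b_{\bar u}(x)$, and then reveal observations of strength $r^2M^{-1/3}$ one at a time. Except with negligible probability, the conditional law of $\ip{x,u-\bar u}$ is regular at some point within the first $\log^3M$ observations.
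\end{proposition}

For a set $E$ of atoms and an observation $y$ of strength $s$, define
\begin{equation}\label{eq:adv}
\adv_s(E)=\E\big(\P[x\in E\mid y]-\zeta^3\big)_+
=\max\Big(\P[\text{accept},\,x\in E]-\zeta^3\,\P[\text{accept}]\Big),
\end{equation}
where the maximum is over all tests based on $y$. This is nondecreasing in $s$. We call $E$ \emph{quiet} if $\adv_s(E)\le2(1+sM)/T$ for all $s\ge0$.

\begin{proposition}[Quiet sets]\label{prop:quiet}
Let $\mu$ be public and balanced, and suppose Bob holds a quiet set $E$. He can name a subspace $D$ of dimension $\tO(M^{2/3})$ such that $\ip{e,\Lambda(E)e}\le\frac\lambda2\norm e^2$ for all $e\perp D$.
\end{proposition}

\begin{proposition}[All scales]\label{prop:multi}
Let $\mu$, $E$ and $D$ be as in Proposition~\ref{prop:quiet}, with $D$ public. Suppose that $|\ip{x,w}|\le1$ for all atoms $x\notin E$. Then Bob can name an affine subspace of dimension $\tO(M^{2/3})$ at distance at most $13$ from $w$.
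\end{proposition}

The last statement assumes no bound on $\norm w$. We prove the three propositions in Sections~\ref{sec:single}--\ref{sec:multi}, after showing how they fit together.

\begin{proof}[Proof of Proposition~\ref{prop:protocol}]
The protocol repeats the following round. If a naming step fails, Bob ends the round.

\emph{Step 1.} Apply Lemma~\ref{lem:pieces} to the posterior. Alice says which piece contains $x$. If none does, the round ends. Otherwise we pass to the transformed points, which have a balanced distribution $\mu$. The labels are still given by a homogeneous halfspace, and we keep the names $x$ and $w$. Split each atom into $M$ equal copies, so that all atoms have mass at most $1/M$.

\emph{Step 2.} Bob orders the atoms by decreasing $|\ip{x,w}|$. He takes the shortest prefix $E$ for which some $s\ge0$ satisfies
\begin{equation}\label{eq:loud}
\adv_s(E)\ge(1+sM)/T .
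\end{equation}
The whole support qualifies, with $s=0$. Removing one atom changes $\adv_s$ by at most $1/M\le1/T$, so minimality implies that $E$ is quiet. Bob rescales $w$ so that $|\ip{x,w}|\ge1$ on $E$ and $|\ip{x,w}|\le1$ outside $E$.

By \eqref{eq:loud}, $s\le1$. Bob rounds $s$ up to a multiple of $1/M$ and sends it. Alice sends an observation $y$ of that strength. The round continues only if $\P[x\in E\mid y]>\zeta^3$. Let $q$ be the probability of this event. Then
\begin{equation}\label{eq:cont}
\P[\text{the round continues},\,x\in E]\ge(1+sM)/T+\zeta^3q .
\end{equation}

\emph{Step 3.} Bob applies Propositions~\ref{prop:quiet} and~\ref{prop:multi} to $\mu$. This names an affine subspace $\mathcal A$ of dimension $t=\tO(M^{2/3})$ such that $w=a+u$, with $a\in\mathcal A$ and $\norm u\le13$.

Let $\clip$ be the projection of $\R$ onto $[-100\sqrt M,100\sqrt M]$. Cover this interval by $O(M^{3/2})$ closed subintervals of length at most $1/M$, and the rest of $\R$ by two closed rays. Call these sets cells. Draw $m=M^{20}$ public samples from $\mu$, and for each sample $x'$ fix a cell containing $\ip{x',a}$, by a deterministic rule. Let $\bar a$ be the point of least norm in $\mathcal A$ such that every $\ip{x',\bar a}$ lies in the corresponding cell.

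At most $t$ of these linear inequalities determine $\bar a$, so Bob names it at cost $\tO(t)$. Among $m+1$ samples, at most $t$ have the property that omitting them changes the optimum. By symmetry, a fresh sample violates its constraint with probability at most $t/(m+1)$. Hence, except with negligible probability over $x\sim\mu$ and the samples,
\begin{equation}\label{eq:clip}
|\clip\ip{x,\bar a}-\clip\ip{x,a}|\le1/M .
\end{equation}

\emph{Step 4.} Let $b_v(x)$ be the pair $(\clip\ip{x,\bar a},\ip{x,v})$, rounded to multiples of $1/M$. Bob applies Proposition~\ref{prop:single} to the current posterior, with $r=13$, and names $\bar u$. Alice sends $b_{\bar u}(x)$; let $c$ be the sum of its two entries. She then sends at most $\log^3M$ observations of strength $r^2M^{-1/3}$, until Bob announces that $Y=\ip{x,u-\bar u}$ is regular.

Bob \emph{stops the protocol} if $Y$ is spread, or if $Y$ is narrow and $|c+\E Y|\ge1/2$. Otherwise the round ends.

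On the current piece, $|c+Y|\le200\sqrt M$. By Jackson's theorem, there is a polynomial $P$ of degree $O(\sqrt M/\zeta)$ that is bounded by $1$ on this range and is within $\e$ of the sign function on the part outside $[-\delta\zeta,\delta\zeta]$. When Bob stops, he picks $p=P(c+Y)$ on the piece and $p=0$ elsewhere. The public space consists of all polynomials of this degree in the transformed point, extended by zero. It has dimension $\exp(\tO(M^{1/2+\alpha}))$.

\emph{Analysis of a round.} Condition on the piece, and let $\pi$ be the probability of stopping in this round. Put $z=\clip\ip{x,a}+\ip{x,u}$. Since $|\ip{x,u}|\le26\sqrt M$, we have $\sign z=\sign\ip{x,w}$, and $|z|\ge1$ on $E$. Under \eqref{eq:clip}, $|z-(c+Y)|\le3/M$.

When Bob stops, $|c+Y|\le\delta\zeta$ has conditional probability at most $\e$. This follows from the definition of spread, or from \eqref{eq:narrow}. The round therefore contributes at most $3\e\pi$ to the error, plus a negligible term.

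If $Y$ is regular and Bob does not stop, then \eqref{eq:narrow} gives $|c+Y|<3/4$ except with negligible probability. Together with \eqref{eq:clip}, this implies $x\notin E$. So \eqref{eq:cont} yields
\[
\pi\ge\frac{1+sM}{2T}+\zeta^3q .
\]
The expected cost of the round is $O(\log M)+O(sM)+qM^{2/3+O(\alpha)}$, which is at most $\pi M^{2/3+O(\alpha)}$. Its contribution to the error is at most $4\e\pi$.

\emph{Summing over rounds.} Step~1 finds a piece with probability at least $1/3$, and otherwise costs $O(\log M)$. So bounds of the same form hold without conditioning on the piece, and each round stops with probability at least $1/(6T)$. The protocol stops at most once. Summing over rounds thus gives expected cost $M^{2/3+O(\alpha)}$ and error $4\e$. If the protocol has not stopped after $M$ rounds, which has negligible probability, Bob picks $p=0$.
\end{proof}

\subsection{A Single Scale}\label{sec:single}

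Let $G\sim N(0,1)$ be independent of a bounded random variable $Y$. Our potential is
\[
\varphi(Y)=\log\det\big(\E(Y/\zeta+G)^{a+b}\big)_{0\le a,b\le J/2}.
\]
The following lemma is proved in Appendix~\ref{app:cum}.

\begin{lemma}\label{lem:hankel}
If $|Y|\le M$, then $0\le\varphi(Y)\le O(\log M)$. Let $Y'$ have the conditional law of $Y$ given some other random variable. Suppose that $Y$ is not regular and that $|\E\kappa_j(Y')|<\delta\zeta^j/2$ for all $j_0\le j\le J$. Then $\E\varphi(Y')\le\varphi(Y)-\Omega(1)$.
\end{lemma}

For a bounded distribution $\nu$, let $\nu_y$ be its posterior after an observation $y$ of strength $s$. Let $K_j(\nu)=\E_y\kappa_j(\nu_y)$ be the expected cumulant tensor of order $j$.

\begin{lemma}\label{lem:frob}
For $j\ge2$, we have $\norm{K_j(\nu)}_F^2\le4M\,(j-1)!\,s^{-(j-1)}$.
\end{lemma}
\begin{proof}
We have $\nu_y(x')\propto\nu(x')\exp(\sqrt s\ip{y,x'}-s\norm{x'}^2/2)$. So the mean $a(y)$ of $\nu_y$ satisfies $\nabla^{j-1}a(y)=s^{(j-1)/2}\kappa_j(\nu_y)$. For fixed $x$, the Hermite expansion of $g\mapsto a(\sqrt s\,x+g)$ gives
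\[
\sum_{i\ge0}\frac1{i!}\norm{\E_g\nabla^ia(\sqrt s\,x+g)}_F^2=\E_g\norm{a(\sqrt s\,x+g)}^2\le4M .
\]
Keep the term $i=j-1$, average over $x\sim\nu$, and use convexity.
\end{proof}

\begin{lemma}\label{lem:contract}
Let $K\neq0$ be a symmetric tensor of order $j\ge2$. Suppose that $\beta\ge1$, $\norm u\le1$ and $\beta^j|\ip{K,u^{\otimes j}}|\ge\norm K_F$. Let $v=K(g_1,\dots,g_{j-1},\cdot)$ for independent standard Gaussian vectors $g_i$. With probability at least $c_je^{-j\beta^2}$, we have $v\ne0$ and $|\ip{v,u}|\ge c_j\norm v/\beta$. Here $c_j>0$ depends only on $j$.
\end{lemma}
\begin{proof}
Let $m_b$ be the Frobenius norm of $K$ contracted with $b$ copies of $\beta u$. Since $m_j\ge m_0$, the maximum $m_*$ of $m_0,\dots,m_j$ is attained at some $b\ge1$. First draw the $g_i$ from $N(\beta u,I)$. By multilinearity and independence,
\[
\E\norm v^2=\sum_{b=0}^{j-1}\binom{j-1}bm_b^2\le2^jm_*^2,
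\qquad
\beta^2\,\E\ip{v,u}^2=\sum_{b=0}^{j-1}\binom{j-1}bm_{b+1}^2\ge m_*^2 .
\]
The variable $\ip{v,u}$ is a Gaussian polynomial of degree less than $j$. Hypercontractivity and the Paley--Zygmund inequality give $\beta^2\ip{v,u}^2\ge m_*^2/2$ with probability at least $9^{-j}/4$. By Markov's inequality, $\norm v^2>8\cdot18^jm_*^2$ has probability at most $9^{-j}/8$. So the desired event has probability at least $9^{-j}/8$ under the shifted law.

The density of the shifted law with respect to the standard one has second moment at most $e^{j\beta^2}$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
Put $s=r^2M^{-1/3}\le1$ and $\beta^2=M^{1/3+3\alpha}$. Start with $\bar u=0$, and write $u'=u-\bar u$. Call a distribution $\nu$ \emph{revealing} if $|\ip{K_j(\nu),u'^{\otimes j}}|\ge\delta\zeta^j/2$ for some $j_0\le j\le J$. Consider the process in the statement, for the current $\bar u$.

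Suppose first that, with probability at least $1-M^{-10}$, none of its posteriors within $\log^3M$ observations is revealing. Apply Lemma~\ref{lem:hankel} to $Y=\ip{x,u'}$. From any posterior, the expected number of observations until $Y$ is regular or the posterior is revealing is $O(\log M)$. By Markov's inequality on successive blocks of length $O(\log M)$, this number exceeds $\log^3M$ with negligible probability. So $\bar u$ has the required property, and Bob says so.

Otherwise, simulate the process $M^{11}$ times with public coins. With overwhelming probability some posterior $\nu$ is revealing. Bob indicates $\nu$ and $j$ at cost $O(\log M)$. With $a=\delta\zeta^j/(2r^j)$ we have $|\ip{K_j(\nu),(u'/r)^{\otimes j}}|\ge a$. Moreover, Lemma~\ref{lem:frob} and the choice of $\beta$ give
\[
\norm{K_j(\nu)}_F^2=O\big(M\cdot M^{j/3}r^{-2j}\big),
\qquad
(\beta^ja)^2=\Omega\big(M^{\alpha j}\cdot M^{j/3}r^{-2j}\big).
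\]
Each tensor $\kappa_j(\nu_y)$ has norm $M^{O(1)}$. Averaging $M^{O(1)}$ public samples therefore estimates $K_j(\nu)$ to Frobenius error $a/2$, except with probability $M^{-12}$. Since $\alpha j\ge11$, the estimate and the vector $u'/r$ satisfy the hypothesis of Lemma~\ref{lem:contract}.

Generate $\exp(O(\beta^2))$ public contractions, normalize them, and include their negatives. With overwhelming probability, one of these unit vectors $v$ has $\ip{v,u'}\ge c_jr/\beta$. Bob sends its index, and $(c_jr/\beta)v$ is added to $\bar u$. This lowers $\norm{u'}^2$ by at least $c_j^2r^2/\beta^2$. So there are $O(\beta^2)$ iterations, of total cost $O(\beta^4)=O(M^{2/3+6\alpha})$.
\end{proof}

\subsection{Quiet Sets}\label{sec:quiet}

Let $\mu$ be balanced and let $E$ be quiet. Taking $s=0$ shows that $\mu(E)\le2\zeta^3$. For $p\ge M^{-1/2}$, \eqref{eq:adv} also gives the following.
\begin{itemize}
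\item[$(\star)$] If a test uses an observation of strength $\tO(pM^{-1/3})$ and accepts with probability $\tO(p/\zeta^2)$, then $\P[\text{accept},\,x\in E]=\tO(\zeta p)$.
\end{itemize}
The tests in this subsection occur only in the analysis. Put $\lambda_1=\log^{-4}M$.

\begin{lemma}\label{lem:peel}
Let $S$ be a public set with $\mu(S)\le\lambda_1/2$. There is a public subset $S'\subseteq S$ such that $\Lambda(S')$ has at most $M^{2/3}$ eigenvalues above $\lambda_1$, and $\mu(E\cap(S\setminus S'))=\tO(\zeta\mu(S))$.
\end{lemma}
\begin{proof}
Start with $S'=S$. Suppose $\Lambda(S')$ has $t=\lceil M^{2/3}\rceil$ eigenvalues above $\lambda_1$, and let $\Pi$ project onto the span of $t$ corresponding eigenvectors. Then $\E[\mathbf 1_{S'}\norm{\Pi x}^2]\ge\lambda_1t$, and the points with $\norm{\Pi x}^2<t$ contribute at most $\lambda_1t/2$. So for some $h\in[t,4M]$ the set
\[
S''=\{x\in S':h\le\norm{\Pi x}^2<2h\}
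\]
has mass $p$ with $t/h=\tO(p)$. In particular $p\ge M^{-1/2}$. Remove $S''$ from $S'$ and repeat. It suffices to show that $\mu(E\cap S'')=\tO(\zeta p)$.

Take an observation $y=\sqrt s\,x+g$ with $s=\sqrt t\log M/h=\tO(pM^{-1/3})$. Then
\[
\norm{\Pi y}^2-t=s\norm{\Pi x}^2+2\sqrt s\ip{\Pi x,g}+(\norm{\Pi g}^2-t).
\]
Except with negligible probability, the last two terms together have absolute value at most $(s\norm{\Pi x}^2+sh)/10$. Consider the test that accepts if $\norm{\Pi y}^2-t\ge sh/2$. Up to negligible probability, it accepts on $S''$ and rejects when $\norm{\Pi x}^2\le h/4$. By Markov's inequality it accepts with probability $O(t/h)=\tO(p)$. Now apply $(\star)$.
\end{proof}

\begin{lemma}\label{lem:level}
Suppose Bob holds a positive semidefinite matrix $\Pi$ of trace $1$, a power of two $h\in[1,4M]$, and a set $F\subseteq E$ on which $\ip{x,\Pi x}\ge h$. Suppose that $p=\mu(F)$ satisfies $ph=\Omega(1/\log M)$. Then he can name a subspace $D'$ of dimension $\tO(M^{2/3})$ for which there is a set $F'\subseteq F$ with $\mu(F')\ge p/4$ and $\ip{e,\Lambda(F')e}\le\lambda_1\norm e^2$ for all $e\perp D'$.
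\end{lemma}
\begin{proof}
Suppose first that $p\le M^{-1/3}$. Among $M^3$ public samples from $\mu$, Bob indicates the first $k=\tO(M^{2/3})$ that lie in $F$. They exist with overwhelming probability, as $p=\Omega(1/(M\log M))$. The matrices $(p/k)xx^\top$ for these samples have norm at most $4M^{2/3}/k$, and their sum has mean $\Lambda(F)\preceq I$. By the matrix Bernstein inequality \cite{T12}, the sum is within $\lambda_1$ of $\Lambda(F)$ in operator norm, except with negligible probability. Let $D'$ be the span of the $k$ samples, and let $F'=F$.

Now suppose that $p>M^{-1/3}$. For $u\sim N(0,100\Pi/h)$ and $x\in F$, we have $\P[|\ip{x,u}|<2]\le0.16$. Two applications of Markov's inequality show that some $u$ satisfies
\[
\norm u^2\le r^2:=1000/h=\tO(p)
\qquad\text{and}\qquad
\mu\{x\in F:|\ip{x,u}|\ge2\}\ge p/2 .
\]
Bob sends $h$ and names $\bar u$ by Proposition~\ref{prop:single}, with constant functions $b_v$. Put $Y=\ip{x,u-\bar u}$, so that $\E Y^2\le r^2$.

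We claim that $\P[x\in E,\,|Y|\ge1]=\tO(\zeta p)$. Consider the test that runs the process of Proposition~\ref{prop:single} until $Y$ is regular. It accepts if $Y$ is then spread, or has conditional mean at least $1/2$ in absolute value. Its total strength is $\tO(pM^{-1/3})$. When it accepts, the conditional second moment of $Y$ is $\Omega(\zeta^2)$. So it accepts with probability $O(r^2/\zeta^2)$. By \eqref{eq:narrow}, the probability that it rejects while $|Y|\ge1$ is negligible. The claim follows from $(\star)$.

Hence the public set $S=\{x:|\ip{x,\bar u}|\ge1\}$ satisfies $\mu(S\cap F)\ge p/3$. Also $\mu(S)\le\norm{\bar u}^2\le4r^2=\tO(p)$, which is less than $\lambda_1/2$. Apply Lemma~\ref{lem:peel}. Let $F'=F\cap S'$, and let $D'$ be spanned by the eigenvectors of $\Lambda(S')$ with eigenvalue above $\lambda_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quiet}]
Bob privately keeps a set $E'\subseteq E$, initially $E$. Write $\Lambda=\Lambda(E')$ and $q=\lceil\log M\rceil$. While $\norm\Lambda>\lambda/4$, he puts $\Pi=\Lambda^{q-1}/\Tr\Lambda^{q-1}$. By H\"older's inequality,
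\[
\E[\mathbf 1_{E'}\ip{x,\Pi x}]=\frac{\Tr\Lambda^q}{\Tr\Lambda^{q-1}}\ge M^{-1/q}\norm\Lambda=\Omega(1).
\]
Points with $\ip{x,\Pi x}<1$ contribute at most $\mu(E)=o(1)$. So some dyadic level set $F\subseteq E'$ satisfies the hypotheses of Lemma~\ref{lem:level}. Bob names $D'$ and removes $F'$ from $E'$.

If $0\preceq B\preceq\Lambda$, then $\Tr B^q\le\Tr(\Lambda^{q-1}B)$, by Jensen's inequality in an eigenbasis of $B$. Take $B=\Lambda-\Lambda(F')$. Since $\Lambda\preceq I$, the potential $\Tr\Lambda^q$ drops by at least
\[
\Tr(\Lambda^{q-1}\Lambda(F'))\ge\frac{ph}4\Tr\Lambda^{q-1}\ge\Omega(1/\log M)\Tr\Lambda^q .
\]
During the loop the potential lies between $(\lambda/4)^q$ and $M$, so there are $O(\log^2M)$ iterations. Let $D$ be the sum of the named subspaces. For a unit vector $e\perp D$, we obtain $\ip{e,\Lambda(E)e}\le\lambda/4+O(\lambda_1\log^2M)\le\lambda/2$.
\end{proof}

\subsection{All Scales at Once}\label{sec:multi}

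Let $m$ be large, and let $U\subseteq V\subseteq\R^m$ be subspaces with $\dim V-\dim U\le t$, where $1\le t\le m$. Write $u_C$ for the restriction of $u$ to a set $C\subseteq[m]$, and $C^c$ for the complement of $C$. Call $C$ \emph{$a$-light} if $\norm{e_C}^2\le a\norm e^2$ for all $e\in U$. The union of an $a$-light set and a $b$-light set is $(a+b)$-light.

Fix a $\lambda$-light set $B$, and let $Z=B^c$. The next lemma says that a few coordinates of $Z$ test every vector with light support.

\begin{lemma}\label{lem:pins}
There is a set $P\subseteq Z$ of size $O(t\log^3m)$ such that, for all $u\in V$ and all $3\lambda$-light sets $C$,
\[
\norm{u_Z}\le Q\,\big(\norm{u_{Z\setminus C}}+\norm{u_P}\big).
\]
Here $Q=m^{O(\log m)}$ depends only on $m$.
\end{lemma}
\begin{proof}
Restrict all vectors and sets to $Z$. Let $\Pi$ project onto the orthogonal complement of $U|_Z$ in $V|_Z$. Put $\ell_i=\Pi_{ii}$ and $\ell(C)=\sum_{i\in C}\ell_i$, so that $\ell(Z)\le t$. The $i$-th column of $\Pi$ has norm $\sqrt{\ell_i}$.

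\emph{An inequality.} For $u\in V|_Z$ and a $6\lambda$-light set $C$, we claim that
\begin{equation}\label{eq:key}
\norm u\le2\norm{\Pi u}+2\norm{u_{Z\setminus C}} .
\end{equation}
Indeed, $e=u-\Pi u$ lies in $U|_Z$, so $\norm{e_C}^2\le\frac{6\lambda}{1-\lambda}\norm e^2\le\norm e^2/4$. Thus
\[
\norm e^2=\ip{e,u}\le\norm e\big(\norm u/2+\norm{u_{Z\setminus C}}\big),
\]
and \eqref{eq:key} follows from $\norm u\le\norm{\Pi u}+\norm e$.

\emph{A covering bound.} Let $k\ge1/4$ and $0<\tau<1/2$. Let $\mathcal S(k,\tau)$ consist of the unit vectors $u\in V|_Z$ for which some $3\lambda$-light set $C(u)$ satisfies $\ell(C(u))\le k$ and $\norm{u_{Z\setminus C(u)}}\le\tau$. We claim that $\mathcal S(k,\tau)$ can be partitioned into $\exp(O(k\log m\log(1/\tau)))$ cells of diameter at most $100\tau$.

It suffices to split any subset of diameter at most $\Delta$, where $\Delta\ge100\tau$, into $m^{O(k)}$ parts of diameter at most $\Delta/2$. Fix $u_0$ in the subset. For another member $u$, put $v=u-u_0$ and $C=C(u)\cup C(u_0)$. By Cauchy--Schwarz, $\sum_{i\in C}|v_i|\sqrt{\ell_i}\le\Delta\sqrt{2k}$. So $\Pi v_C$ lies in $\Delta\sqrt{2k}$ times the convex hull of $0$ and the signed, normalized nonzero columns of $\Pi$.

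Average $\lceil2\cdot10^4k\rceil$ independent draws from this convex combination. The mean squared error is at most $(\Delta/100)^2$. Hence $\Pi v$ is within $\Delta/100+2\tau$ of one of $m^{O(k)}$ fixed vectors. If $u$ and $u'$ are assigned the same vector, then \eqref{eq:key} gives
\[
\norm{u-u'}\le2(\Delta/50+4\tau)+4\tau\le\Delta/2 .
\]

\emph{Choosing $P$.} Let $A=\lceil\log_2(5m)\rceil+1$ and $Q=m^{A+1}$, and write $C_a(u)=\{i:|u_i|\ge m^{-a}\}$. For each $1\le a\le A$ and each power of two $k\in[1/4,2m]$, partition $\mathcal S(k,m^{-a-1/2})$ as above. This gives $\exp(O(k\log^3m))$ cells. In each cell choose a representative $u^*$ with $\ell(C_a(u^*))\ge k/4$, if one exists.

Put each $i$ into $P$ independently with probability $\min\{1,L\ell_i\}$, where $L$ is a large constant times $\log^3m$. Then $P$ misses $C_a(u^*)$ with probability at most $e^{-Lk/4}$. By a union bound and Markov's inequality, some $P$ of size at most $2Lt$ meets all these sets.

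\emph{Verification.} Let $\norm u=1$. We may assume $\norm{u_{Z\setminus C}}<1/Q$, and we must show that $\norm{u_P}\ge1/Q$. For $a\le A+1$ we have $C_a(u)\subseteq C$, so these sets are $3\lambda$-light. Put $k_a=\ell(C_a(u))$. By \eqref{eq:key}, $1\le2\sqrt{k_1}+4/\sqrt m$, so $k_1\ge1/5$. As $k_{A+1}\le m$, some $a\le A$ has $k_{a+1}\le2k_a$.

Let $k$ be the least power of two with $k\ge k_{a+1}$. Then $u\in\mathcal S(k,m^{-a-1/2})$, as witnessed by $C_{a+1}(u)$, and $k_a\ge k/4$. So the cell of $u$ has a representative $u^*$, and some $i\in P$ has $|u^*_i|\ge m^{-a}$. It follows that $|u_i|\ge m^{-a}-100m^{-a-1/2}\ge1/Q$.
\end{proof}

To search for vectors with light support, we use robust regression. The algorithm below knows $U$ and $V$, but not $B$.

\begin{lemma}\label{lem:regress}
Suppose we are given $S\subseteq B$, $\tau\in(0,1/2)$ and $f\in V$ with $\norm{f_{S^c}}\le1$. In time $\poly(m,\log(1/\tau))$ one can compute $\tilde u\in f+U$ and a $3\lambda$-light set $C\supseteq S$ with the following property. If some $u\in f+U$ satisfies $\norm{u-f}\le2$ and $\norm{u_Z}\le\tau$, then $\norm{\tilde u-u}\le4\tau$ and $\norm{\tilde u_{C^c}}\le10\tau$.
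\end{lemma}
\begin{proof}
Start with $\tilde u=f$ and alternate two steps. First, solve to additive accuracy $\tau^2$ the semidefinite program
\[
\min_{\xi\in[0,1]^m}\ \sum_{i\notin S}(1-\xi_i)\tilde u_i^2
\qquad\text{subject to}\qquad
\sum_i\xi_ie_i^2\le\lambda\norm e^2\ \text{ for all }e\in U .
\]
Its feasible region contains $[0,\lambda]^m$. The set $C=S\cup\{i:\xi_i\ge1/2\}$ is $3\lambda$-light. Second, replace $\tilde u$ by the element of $f+U$ of least norm on $C^c$. One iteration increases $\norm{\tilde u_{S^c}}$ by at most a constant factor. So the objective stays polynomially bounded in $1/\tau$ during $O(\log(1/\tau))$ iterations.

Suppose $u$ exists, and write $\tilde u=u+e$ before an iteration and $u+e'$ after it. Since $\xi=\mathbf 1_B$ is feasible,
\[
\norm{(u+e)_{C^c}}\le2(\norm e+\tau),\qquad\text{and hence}\qquad\norm{u_{C^c}}\le3(\norm e+\tau).
\]
On $C^c$, the vector $e'$ is orthogonal to $u+e'$. Splitting the inner product over $B$ and $Z$ gives
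\[
(1-3\lambda)\norm{e'}^2\le|\ip{e'_{C^c},u_{C^c}}|\le\norm{e'}\big(3\sqrt\lambda\,(\norm e+\tau)+\tau\big).
\]
Thus $\norm{e'}\le\norm e/3+2\tau$. After $O(\log(1/\tau))$ iterations we have $\norm e\le4\tau$. Run the first step once more to obtain $C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:multi}]
Draw $m=M^{20}$ public samples $x_1,\dots,x_m$ from $\mu$. Let $X$ be the matrix with rows $x_i^\top/\sqrt m$, and let $B=\{i:x_i\in E\}$. By Chebyshev's inequality, except with negligible probability, the empirical versions of $\E xx^\top=I$ and $\Lambda(E)$ are accurate to $1/M$ in Frobenius norm.

Let $V$ be the range of $X$, let $U=XD^\perp$, and let $t=1+\dim D$. Then $B$ is $\lambda$-light and $\norm{(Xw)_Z}\le1$. Bob sends the set $P$ of Lemma~\ref{lem:pins}, at cost $\tO(t)$. Put $\tau=1/(100Q\sqrt m)$.

The following public procedure grows a set $S\subseteq B$, starting from $S=\emptyset$. Let $W$ be the orthogonal complement of $U|_{S^c}$ in $V|_{S^c}$. Enumerate a $\tau$-net of the unit ball of $W$, which has $\exp(\tO(t))$ points. Lift each net point to some $f\in V$, and run Lemma~\ref{lem:regress} with parameter $2\tau$. Call an output $(\tilde u,C)$ \emph{useful} if
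\[
\norm{\tilde u_{C^c}}\le20\tau,\qquad\norm{\tilde u_P}\le20\tau,\qquad\norm{\tilde u_{S^c}}\ge1/2 .
\]
For a useful output, Lemma~\ref{lem:pins} gives $\norm{\tilde u_Z}\le40Q\tau<1/(2\sqrt m)$. So the index $i\notin S$ that maximizes $|\tilde u_i|$ belongs to $B$. Add it to $S$ and repeat. The procedure halts when no output is useful, after at most $m$ additions.

We record what the search is guaranteed to find. Let $u\in V$ satisfy $\norm{u_{S^c}}\le1$ and $\norm{u_Z}\le\tau$. On $S^c$, write $u=f_0+e$ with $f_0\in W$ and $e\in U$. Then $\norm e\le2$, because $S$ is $\lambda$-light. For the net point $f$ nearest to $f_0$, we have $\norm{(f+e)_Z}\le2\tau$. By Lemma~\ref{lem:regress}, the corresponding output satisfies
\begin{equation}\label{eq:found}
\norm{(\tilde u-u)_{S^c}}\le9\tau,\qquad\norm{\tilde u_{C^c}}\le20\tau,\qquad\norm{\tilde u_P}\le10\tau .
\end{equation}

When the procedure halts, $\norm{(Xw)_{S^c}}\le1/\tau$. Otherwise \eqref{eq:found}, applied to $Xw/\norm{(Xw)_{S^c}}$, would give a useful output. We can therefore apply \eqref{eq:found} to $u=\tau Xw$. Bob sends the corresponding net point, at cost $\tO(t)$. Writing $\tilde u=\tau X\tilde w$, we obtain a public vector $\tilde w$ with $\norm{(X(w-\tilde w))_{S^c}}\le9$.

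Finally, the public quadratic form $v\mapsto\norm{(Xv)_{S^c}}^2$ is at least $0.9\norm v^2$ on $D^\perp$. So its eigenvectors with eigenvalue below $1/2$ span a subspace $G$ of dimension at most $\dim D$. The distance from $w$ to $\tilde w+G$ is at most $9\sqrt2<13$.
\end{proof}

\begin{thebibliography}{KLLRX15}\small
\bibitem[A26]{A26} J. Alman. Superlogarithmic-rank matrix rigidity for the Walsh--Hadamard transform. arXiv:2608.06592.
\bibitem[APS26]{APS26} J. Alman, S. Patel, R. Servedio. Learning functions of halfspaces. arXiv:2603.08700.
\bibitem[AW17]{AW17} J. Alman, R. Williams. Probabilistic rank and matrix rigidity. STOC 2017.
\bibitem[BHKR26]{BHKR26} R. Bindua, H. Hatami, H. Karimi, R. Robere. Lower bounds for approximate sign rank. arXiv:2605.01038.
\bibitem[BJK15]{BJK15} K. Bhatia, P. Jain, P. Kar. Robust regression via hard thresholding. NIPS 2015.
\bibitem[BKS15]{BKS15} B. Barak, J. Kelner, D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. STOC 2015.
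\bibitem[D16]{D16} A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC 2016.
\bibitem[DGT19]{DGT19} I. Diakonikolas, T. Gouleakis, C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. NeurIPS 2019.
\bibitem[DK20]{DK20} I. Diakonikolas, D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. Preprint 2020; COLT 2022.
\bibitem[DKMR22]{DKMR22} I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. NeurIPS 2022.
\bibitem[DKT21]{DKT21} I. Diakonikolas, D. Kane, C. Tzamos. Forster decomposition and learning halfspaces with noise. NeurIPS 2021.
\bibitem[DTK23]{DTK23} I. Diakonikolas, C. Tzamos, D. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. STOC 2023.
\bibitem[E20]{E20} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Related Fields, 2020.
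\bibitem[EH26]{EH26} H. Esfandiari, M. Hajiaghayi. Subexponential-time agnostic learning of halfspace compositions. arXiv:2612.42369.
\bibitem[EM22]{EM22} A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. IEEE Trans. Inform. Theory, 2022.
\bibitem[F02]{F02} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. System Sci., 2002.
\bibitem[JLV20]{JLV20} H. Jiang, Y. T. Lee, S. Vempala. A generalized central limit conjecture for convex bodies. Geometric Aspects of Functional Analysis, 2020.
\bibitem[KKMS08]{KKMS08} A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. SIAM J. Comput., 2008.
\bibitem[KL93]{KL93} M. Kearns, M. Li. Learning in the presence of malicious errors. SIAM J. Comput., 1993.
\bibitem[KLLRX15]{KLLRX15} I. Kerenidis, S. Laplante, V. Lerays, J. Roland, D. Xiao. Lower bounds on information complexity via zero-communication protocols and applications. SIAM J. Comput., 2015.
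\bibitem[KSS94]{KSS94} M. Kearns, R. Schapire, L. Sellie. Toward efficient agnostic learning. Machine Learning, 1994.
\bibitem[M39]{M39} J. Marcinkiewicz. Sur une propri\'et\'e de la loi de Gauss. Math. Z., 1939.
\bibitem[NT22]{NT22} R. Nasser, S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. COLT 2022.
\bibitem[RV08]{RV08} M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. Comm. Pure Appl. Math., 2008.
\bibitem[T12]{T12} J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
\bibitem[T23]{T23} S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. COLT 2023.
\end{thebibliography}

\appendix

\section{From the Protocol to the Learner}\label{app:learn}

\begin{proof}[Proof of Theorem~\ref{thm:features}]
Choose $\alpha$ so that all exponents $2/3+O(\alpha)$ in Proposition~\ref{prop:protocol} are below $2/3+\gamma$. Let $C$ be its bound on the expected cost.

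Define a law $\mathcal Q$ on transcripts that does not depend on $w$. Each message of Bob is uniform in its set $\Sigma$. Each message of Alice is generated from a fresh draw from the current posterior. For a transcript $\omega$ with final posterior $\rho_\omega$, put
\[
L(i,\omega)=N\rho_\omega(i)\prod_{\text{Bob's moves}}|\Sigma| .
\]
Let $\chi_w(\omega)$ indicate that all of Bob's messages follow his strategy for $w$. By Bayes' rule, the true law of the transcript given Alice's index $i$ has density $\chi_w(\omega)L(i,\omega)$ with respect to $\mathcal Q$.

Under the true joint law, $\E\log L$ is the expected cost, and the negative part of $\log L$ has expectation at most $1$. So $L$ exceeds $L_0=e^{(C+1)/\e}$ with probability at most $\e$.

Sample $K=\lceil L_0/\e^2\rceil$ transcripts $\omega_1,\dots,\omega_K$ from $\mathcal Q$, and put $\bar L=L\,\mathbf 1[L\le L_0]$. Let $\Phi$ be spanned by the functions $i\mapsto\bar L(i,\omega_a)\psi(x_i)$, where $a\le K$ and $\psi$ ranges over a basis of the final space of $\omega_a$. This meets the bounds on time and dimension. If $p_\omega$ denotes Bob's final function, then $\Phi$ contains
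\[
F_i=\frac1K\sum_{a=1}^K\chi_w(\omega_a)\,\bar L(i,\omega_a)\,p_{\omega_a}(x_i).
\]
The mean of $F_i$ is the true conditional expectation of $p_\omega(x_i)\mathbf 1[L\le L_0]$ given $i$. Its variance is at most $L_0/K\le\e^2$. So $\E F_i^2\le2$, and the average of $\E|F_i-f(x_i)|$ is $O(\e)$. It remains to rescale $\e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Run Theorem~\ref{thm:features} independently $k$ times, with accuracy $\e/(k4^k)$. Add the constants to each space, and let $\Phi$ be spanned by the coordinatewise products of one vector from each space. Its dimension is $R'=2^{O(M^{2/3+\gamma})}$.

A Boolean function $f$ of $k$ halfspaces is a multilinear polynomial in them, with coefficients in $[-1,1]$. Substitute the $k$ approximations into this polynomial. Independence and the second moment bound show that the result approximates $f$ with expected average error at most $\e$.

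Draw $2N$ examples, where $N=R'\poly(M/\e)$. Construct $\Phi$ from the unlabeled points, given in random order. Use linear programming to find $F\in\Phi$ that minimizes the $L_1$ distance to the first $N$ labels, up to average error $\e$. In an orthonormal basis of the restriction of $\Phi$ to these indices, this program is well conditioned, so it takes $\poly(N)$ operations. As in \cite{KKMS08}, some threshold $\theta$ gives $\sign(F-\theta)$ an empirical error of at most half the average $L_1$ distance. Choose the best threshold. The expected error on the first half is then at most $\OPT_k+O(\e)$.

Condition on the shuffled labeled examples and on $\Phi$. The division into halves is still uniformly random, and thresholds of elements of $\Phi$ have VC dimension at most $R'+1$. By Sauer's lemma and Hoeffding's inequality for sampling without replacement, the expected error on the second half is also at most $\OPT_k+O(\e)$. By symmetry, the same bound holds for the last example alone.

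Now fix the other examples and all coins. Define $h(x)$ as the prediction for the last point when that point is $x$. Abort any run that exceeds $1/\e$ times the bound on the expected running time. Then $\E\err(h)\le\OPT_k+O(\e)$. By Markov's inequality, $\err(h)\le\OPT_k+O(\e)$ with probability $\Omega(\e)$. Repeat $O(1/\e)$ times, select the best hypothesis on a fresh sample, and rescale $\e$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:had}]
Let $H$ be the Hadamard matrix. Write the given matrix as $(\ip{x_i,w_j})_{i,j}$ with $x_i,w_j\in\R^M$. Apply Theorem~\ref{thm:features} to the $x_i$, and let the $j$-th column of $F$ approximate the halfspace of $w_j$. Then $F$ has rank at most $R$, $\E\norm F_F^2\le2N^2$, and $\E\ip{H,F}\ge(2\e-\e)N^2$. On the other hand,
\[
\ip{H,F}\le\norm H\sqrt R\,\norm F_F=\sqrt{NR}\,\norm F_F .
\]
So $R\ge\e^2N/2$. Hence $M^{2/3+\gamma}=\Omega(\log N)$ for every fixed $\gamma>0$.
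\end{proof}

\section{Cumulant Bounds}\label{app:cum}

The $j$-th cumulant is a polynomial in the first $j$ moments, and conversely. Both polynomials are homogeneous of degree $j$ when the $i$-th variable has weight $i$. We also use Marcinkiewicz's theorem \cite{M39}: if the exponential of a polynomial is a characteristic function, then the polynomial has degree at most two.

\begin{proof}[Proof of Lemma~\ref{lem:marc}]
For each even $J$ there is $c_J\in(0,1)$ such that $\E X=0$ and $\E X^J=1$ imply $\max_{2\le j\le J}|\kappa_j(X)|^{1/j}\ge c_J$. Suppose the lemma is false. For every even $J\ge j_0$, take a counterexample $X_J$ with $\delta=(c_J/J)^J$.

For $j_0\le j\le J$ we have $|\kappa_j(X_J)|^{1/j}\le c_J/J$. Hence $b_J=\max_{2\le j<j_0}|\kappa_j(X_J)|^{1/j}$ is at least $c_J$. The variable $X_J/b_J$ therefore has three properties.
\begin{itemize}
\item Its cumulants of order below $j_0$ have maximum absolute value $1$.
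\item Its cumulants of order $j_0\le j\le J$ are at most $J^{-j}$ in absolute value.
\item It puts mass more than $\e$ on an interval of length at most $2/J$.
\end{itemize}
The variances are bounded, so these intervals stay in a bounded region. Along a subsequence, all moments converge and the laws converge weakly to some $X$. By uniform integrability, $X$ has the limiting moments. It also has an atom of mass at least $\e$.

The cumulants of $X$ vanish from order $j_0$ on, so its moment series is the Taylor series of the exponential of a polynomial. This series converges everywhere. In particular $\E\cosh(zX)<\infty$ for all real $z$, and the series is the moment generating function of $X$. By Marcinkiewicz's theorem, $X$ is Gaussian. Some cumulant of order at least two is nonzero, so $X$ is nondegenerate. This contradicts the existence of an atom.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hankel}]
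Translating a variable changes its moment matrix by a congruence of determinant $1$. The moment matrix of $G$ has determinant $\prod_{a\le J/2}a!\ge1$. Concavity of $\log\det$ therefore gives $\varphi(Y)\ge0$. The upper bound holds because all entries are $M^{O(1)}$.

Suppose $Y$ is not regular, and let $\sigma=(\E(Y-\E Y)^J)^{1/J}>\zeta$. Since $Y$ is not spread, Lemma~\ref{lem:marc} gives an index $j_0\le j\le J$ with $|\kappa_j(Y)|>\delta\sigma^j$. Put
\[
X=(Y-\E Y+\zeta G)/\sigma,\qquad X'=(Y'-\E Y+\zeta G)/\sigma .
\]
Adding an independent Gaussian does not change cumulants of order at least three. So the hypothesis implies $\E|\kappa_j(X')-\kappa_j(X)|\ge\delta/2$.

Let $H$ and $H'$ be the moment matrices of $X$ and $X'$, and put $\Delta=H^{-1/2}H'H^{-1/2}-I$. Then $\E\Delta=0$ and $\norm H=O(1)$. The moments of $X'$ of order at most $J$ thus differ from those of $X$ by $O(\norm\Delta)$.

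It follows that $|\kappa_j(X')-\kappa_j(X)|=O(\norm\Delta)$. For $\norm\Delta\le1$, this holds because $\kappa_j$ is a polynomial in the moments. For $\norm\Delta>1$, homogeneity and H\"older's inequality bound $|\kappa_j(X')|$ by a constant times the $J$-th moment of $X'$ raised to the power $j/J$, which is $O(\norm\Delta)$. Hence $\E\norm\Delta=\Omega(1)$.

Let $\psi(z)=z-\log(1+z)$. This function is convex and nonnegative, it is increasing on $[0,\infty)$, and $\psi(z)\ge\psi(|z|)$ for $z>-1$. Therefore
\[
\E\varphi(Y')-\varphi(Y)=\E\log\det(I+\Delta)=-\E\Tr\psi(\Delta)\le-\psi(\E\norm\Delta)=-\Omega(1).\qedhere
\]
\end{proof}

\end{document}
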